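# The Exact Dimension Range of Variational Inference for Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin (2022) gave a mean-field algorithm and a collapsed algorithm for the normal mixture spike-and-slab prior, with selection consistency for $p=O(n^{1/12})$ covariates. We study the same algorithms, from the same starting values, on well-conditioned sub-Gaussian designs. For signals of fixed size, the mean-field algorithm is consistent throughout the range $p=o(n^{3/2})$. This range is exact: beyond it, there is a Gaussian model in which no choice of spike variance, slab variance, prior inclusion probability and stopping time recovers the support. We also treat vanishing signals and growing supports. The collapsed algorithm passes this barrier. If the covariance has bounded absolute row sums, it recovers the support in $O(\log n)$ iterations when $\log p=o(n)$, at the optimal order of signal strength.

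**Keywords:** Bayesian variable selection, variational inference, spike-and-slab prior, phase transition

## 1 Introduction

Spike-and-slab priors turn variable selection into inference on a vector of binary indicators. The version with two normal components goes back to George and McCulloch [1] and underlies the EM method of Ročková and George [2]. Since the posterior ranges over $2^p$ models, it is often replaced by a variational Bayes (VB) approximation computed by coordinate ascent.

The variational objective is not convex, and much of the high-dimensional theory assumes that it has been optimized well. Ray and Szabó [3] study the global optimizer. Huang, Zhang and Zhang [4] cover computed solutions on the event that their optimization gap is small. Pati [5] studies local stability of the updates. Selection consistency of the iterates themselves was proved for fixed $p$ by Ormerod, You and Müller [6], and for a collapsed algorithm by You et al. [7]. Lin [8] carried these results over to the normal mixture prior, assuming $\operatorname{rank}(X)=p$ and $p=O(n^{1/12})$.

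In this paper we determine how far Lin's theorems extend. We only choose the hyperparameters, and leave the updates and starting values as they are. The contributions are:

(i) Theorem 1 extends estimation and selection consistency of the mean-field algorithm to $p=o(n^{3/2})$, with a bounded number of iterations.

(ii) Theorem 2 shows that this range cannot be enlarged, even by data-dependent tuning.

(iii) Theorem 3 allows vanishing signals and growing supports.

(iv) Theorem 4 extends consistency of the collapsed algorithm to $\log p=o(n)$ and signals of order $\sqrt{\log (n+p)/n}$.

Two other closely related works allow $p$ to diverge. Our results differ from them in the following ways.

(i) The dimension. Wang, Liang and Ji [9] prove consistency of an EM algorithm with a normal mixture prior for $p=O(n^a)$, $a<1$. Here $p$ may be much larger than $n$.

(ii) The design. Huang, Wang and Liang [10] allow exponentially large $p$ with a point-mass prior. They require $\|H_1H_2\|<1$, where $H_1,H_2$ project onto the relevant and irrelevant columns. This fails once the irrelevant columns span $\mathbb R^n$, as any $n$ columns of a nondegenerate Gaussian design do. We need neither this nor an irrepresentable condition.

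(iii) The argument. In [8] and [10] one iteration already separates the variables. Here early iterations can make errors of both kinds, so the whole trajectory has to be controlled.

## 2 Linear Regression Model Setup

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^T$ and columns $X_j$. The hierarchical model of [8] is
$$
y\mid\beta,\sigma^2\sim N_n(X\beta,\sigma^2I),\quad \beta_j\mid\gamma_j\sim N(0,v_{\gamma_j}),\quad \gamma_j\sim\mathrm{Bernoulli}(\rho),\quad \sigma^2\sim \mathrm{IG}(\tfrac12,\tfrac12),
$$
with $0<v_0<v_1$. The variational family is $q(\beta)q(\sigma^2)\prod_jq(\gamma_j)$. Write $q(\beta)=N(\mu,\Sigma)$, $\tau=\mathbb E_q\sigma^{-2}$ and $w_j=q(\gamma_j=1)$, and put
$$
d_j=\frac{1-w_j}{v_0}+\frac{w_j}{v_1},\quad u_j=\frac1{d_j},\quad D=\operatorname{diag}(d_j),\quad \Delta=\frac1{v_0}-\frac1{v_1},\quad L=\frac12\ln\frac{v_1}{v_0}-\operatorname{logit}\rho .
$$

**Algorithm 1** (Lin [8]). Start from $w^{(0)}=\frac12\mathbf 1_p$ and $\tau^{(0)}=1$. Step $t$ takes $(\tau,w)=(\tau^{(t-1)},w^{(t-1)})$ and computes:

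1. $\Sigma=(\tau X^TX+D)^{-1}$ and $\mu=\mu^{(t)}=\tau\Sigma X^Ty$;
2. $\tau^{(t)}=(n+1)\big/\big(1+\|y-X\mu\|^2+\operatorname{tr}(X^TX\Sigma)\big)$;
3. $m_j=\mu_j^2+\Sigma_{jj}$, $\eta_j=\Delta m_j/2-L$ and $w_j^{(t)}=\operatorname{expit}(\eta_j)$ for every $j$.

The selected set is $\hat S^{(t)}=\{j:w_j^{(t)}>1/2\}$. We write $d_j^{(t)},u_j^{(t)}$ for the values determined by $w_j^{(t)}$. Unmarked norms are Euclidean or spectral.

## 3 Theoretical Results

The dimension, the design distribution and the true vector $\beta_0$ may depend on $n$. Fix $\kappa\ge2$ and let $\ell=\ln(n+p)$.

**Assumption 1.** $y=X\beta_0+\varepsilon$. The errors are independent of $X$ and i.i.d. from a fixed law with mean zero and variance $\sigma_0^2\in(0,\infty)$.

**Assumption 2.** The $x_i$ are i.i.d., $\|a^Tx_i\|_{\psi_2}\le\kappa\|a\|$ for all $a$, and $\Gamma=\mathbb E x_ix_i^T$ has its eigenvalues in $[2/\kappa,\kappa/2]$.

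**Assumption 3.** $\ell=o(n)$, the support $S$ of $\beta_0$ is nonempty, and $\min_{j\in S}|\beta_{0,j}|\ge l_0$.

Assumption 2 is stronger than the second moment condition stated in [8], but we drop the rank condition, which forces $p\le n$. The condition number of $\Gamma$ may be any constant. Unless stated otherwise, constants $c,C,c_1,C_1,\dots$ depend only on $\kappa$ and the error law.

Call $w$ **$L$-correct** if $w_j\le e^{-L/2}$ for $j\notin S$ and $1-w_j\le e^{-L}$ for $j\in S$. For $L\ge2$, such a $w$ selects exactly $S$ and gives the true model variational probability at least $1-pe^{-L/2}$.

**Theorem 1 (Consistency for $p=o(n^{3/2})$).** Let Assumptions 1–3 hold with $l_0$ fixed, $\|\beta_0\|\le\kappa$ and $p=o(n^{3/2})$. Fix $0<T\le cl_0$, with $c$ sufficiently small. Choose $v_0$, $v_1\ge1$ and $\rho$ so that
$$
(n+p)v_0\to0,\qquad n^{3/2}v_0\to\infty,\qquad L=\tfrac12T^2n^2v_0 . \tag{1}
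$$
Then there is a $t_0$, independent of $n$, such that
$$
\Pr\big(w^{(t)}\text{ is }L\text{-correct, and hence }\hat S^{(t)}=S,\text{ for all }t\ge t_0\big)\to1 .
$$
Moreover, $\sup_{t\ge t_0}\|\mu^{(t)}-\beta_0\|$ and $\sup_{t\ge t_0}|1/\tau^{(t)}-\sigma_0^2|$ tend to zero in probability.

**Remark.** Condition (1) can be met exactly when $p=o(n^{3/2})$. One may keep the default $\rho=1/2$ of [8] and take $v_1=v_0e^{2L}$. Since $L/\sqrt n\to\infty$, the false models together eventually receive mass below $e^{-\sqrt n}$.

For the converse, let $x_{i1},x_{i2},\nu_i,x_{i4},\dots,x_{ip},\varepsilon_i$ be independent standard normal variables, and set
$$
x_{i3}=0.6(x_{i1}+x_{i2})+0.3\nu_i,\qquad y_i=\beta_*(x_{i1}+x_{i2})+\varepsilon_i . \tag{2}
$$
Here $S=\{1,2\}$, and Assumption 2 holds with an absolute $\kappa$.

**Theorem 2 (The range is exact).** For every $c_*>0$ there is a fixed $\beta_*\in(0,1]$ with the following property. If $p\ge c_*n^{3/2}$ and $\ell=o(n)$, then in model (2)
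$$
\Pr\big(\hat S^{(t)}=S\text{ for some }t\ge1,\ 0<v_0<v_1,\ \rho\in(0,1)\big)\to0 .
$$

**Remark.** The exponent has a simple informal explanation. When $p\gg n$, the mean of a variable in the spike is shrunk to order $n/p$ or less. A variable can therefore enter only if the threshold on $m_j$ is at most of order $v_0+n^2/p^2$. A variable in the slab has variance $\Sigma_{jj}$ at least of order $(1+pv_0)/n$. Once $n^2/p^2$ is small compared with $1/n$, this variance alone keeps a false variable selected.

**Theorem 3 (Weak signals and growing supports).** Let Assumptions 1–3 hold with sub-Gaussian errors, and let $M=M_n\ge1+\|\beta_0\|$. There are constants $c_1,C_1,C_2,C$ such that the following holds. Take $v_0=c_1/(n+p)$, $v_1\ge1$ and $\rho\le1/2$, and suppose
$$
L\ge C_1M^2\Big(1+\frac pn\Big)\ell,\qquad l_0\ge C_2M^2\frac{\sqrt{L(n+p)}}{n}. \tag{3}
$$
Then, with probability tending to one, $w^{(t)}$ is $L$-correct and $\|\mu^{(t)}-\beta_0\|_\infty\le CM\sqrt{\ell/n}$ for all $t\ge C(nM^2+p)/L$.

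**Remark.** With the smallest permitted $L$, the signal condition reads $l_0\ge CM^3(1+p/n)\sqrt{\ell/n}$. For bounded $M$ and $p\asymp n$, this allows $|S|\asymp n/\ln p$ and $l_0\asymp\sqrt{\ln p/n}$. No method can improve this order of $l_0$, even for independent Gaussian covariates [11].

Theorems 1–3 are proved in Appendix 2, using the lemmas of Appendix 1.

## 4 Collapsed Variational Inference

The collapsed method of [8] uses the prior $\beta_j\mid\gamma_j,\sigma^2\sim N(0,\sigma^2v_{\gamma_j})$ and integrates out $\beta$ and $\sigma^2$. Let $L'=\frac12\ln(nv_1)-\operatorname{logit}\rho$. Let $D^{(jk)}$ be $D$ with its $j$th diagonal entry replaced by $1/v_k$.

**Algorithm 2** (Lin [8]). Start from $w^{(0)}=\frac12\mathbf 1_p$. Step $t$ forms $D$ from $w^{(t-1)}$ and computes, for all $j$ in parallel:

1. $N_{jk}=1+\|y\|^2-y^TX(X^TX+D^{(jk)})^{-1}X^Ty$ for $k=0,1$;
2. $\eta_j^{(t)}=\frac{n+1}2\ln(N_{j0}/N_{j1})-L'$ and $w_j^{(t)}=\operatorname{expit}(\eta_j^{(t)})$.

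**Theorem 4 (Consistency for $\log p=o(n)$).** Let Assumptions 1–3 hold with sub-Gaussian errors, $\|\beta_0\|\le\kappa$ and $\max_j\sum_k|\Gamma_{jk}|\le\kappa$. There are constants $C_1,C_2,C$ such that, if
$$
v_1\ge1,\qquad e^{-L'}\le v_0\le(n+p)^{-2},\qquad L'\ge C_1\ell,\qquad l_0\ge C_2\sqrt{L'/n},
$$
then, with probability tending to one, $w^{(t)}$ is $L'$-correct for all $t\ge C\ln n$.

**Remark.** The choice $\rho=1/2$, $v_0=(n+p)^{-2}$, $v_1=(n+p)^{2C_1}$ uses neither $|S|$ nor $l_0$. It requires only $l_0\ge C\sqrt{\ell/n}$, which is the optimal order when $p\ge n$ [11]. The row sum condition covers $\Gamma_{jk}=r^{|j-k|}$ for every fixed $|r|<1$. It also covers model (2), so Algorithm 2 succeeds on the data that defeat Algorithm 1.

The proof is in Appendix 3.

## 5 Conclusion

For signals of fixed size, the exact range of selection consistency of the mean-field algorithm over the designs of Assumption 2 is $p=o(n^{3/2})$. The obstruction is a false variable that is held in the slab by its own variance. The collapsed algorithm avoids it and reaches nearly exponential dimension at the optimal signal order.

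We have not determined whether the signal condition of Theorem 3 is necessary for $n\ll p\ll n^{3/2}$, or whether the row sum condition can be removed from Theorem 4. The quantile and logistic algorithms of [8] also remain to be studied.

## Appendix 1

### Appendix 1.1

Let $G=X^TX/n$ and $\|h\|_G^2=h^TGh$. We use the following result [12, Theorem 5.39 and Remark 5.40]. If an $N\times k$ matrix $Y$ has independent sub-Gaussian rows with second moment matrix $\Gamma_Y$, then with probability at least $1-2e^{-cx^2}$,
$$
\|Y^TY/N-\Gamma_Y\|\le\max(\delta,\delta^2),\qquad \delta=C\sqrt{k/N}+x/\sqrt N. \tag{4}
$$
The constants depend only on the sub-Gaussian norm of the rows.

**Lemma 1.** Let $\xi=C\sqrt{\ell/n}$ with $C$ large, and fix $\delta_0\in(0,1/\kappa]$. Let $\bar s=\lfloor c_0n/\ell\rfloor$ with $c_0=c_0(\delta_0)$ small. With probability tending to one:

(a) $\|X\|^2\le C(n+p)$, $\max_{j,k}|G_{jk}-\Gamma_{jk}|\le\xi$, $\|X^T\varepsilon\|_\infty\le n\xi$ and $\|\varepsilon\|^2/n=\sigma_0^2+o(1)$;

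(b) $\|G_{JJ}-\Gamma_{JJ}\|\le\delta_0$ for all $|J|\le\bar s$, so that $G_{JJ}$ has its eigenvalues in $[1/\kappa,\kappa]$;

(c) $\min_b\|y-X_Jb\|^2\ge n\sigma_0^2/2$ for all $J\supseteq S$ with $|J|\le\bar s$.

*Proof.* The matrix bounds follow from (4) and union bounds. The law of large numbers gives the limit of $\|\varepsilon\|^2/n$. Given $\varepsilon$, the variable $(X_j-\mathbb EX_j)^T\varepsilon$ has sub-Gaussian norm at most $C\|\varepsilon\|$. Also $|(\mathbb EX_j)^T\varepsilon|\le C|\sum_i\varepsilon_i|=O_p(\sqrt n)$. A union bound completes (a). The minimum in (c) is at least $\|\varepsilon\|^2-\kappa\bar sn\xi^2$, which suffices for small $c_0$. ∎

Except in the proof of Theorem 2, we work on this event. We take $\delta_0=1/\kappa$ outside Appendix 3.

The next lemma is a variant of the progress bounds used for greedy selection, as in Zhang [13].

**Lemma 2.** Let $S\subseteq J$ and $|J|\le\bar s$. Let $\beta$ be supported on $S$, with $|\beta_j|\ge l$ there. Suppose $b,g,z\in\mathbb R^J$ satisfy $g=G_{JJ}(\beta-b)+z$ and $b_jg_j\ge0$ for all $j$. Let $A\subseteq J$ be such that $|b_j|,|g_j|\le l/(4\kappa)$ on $S\setminus A$. Then, with $\alpha=(1-1/(4\kappa^2))^{1/2}$,
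$$
\min_{\operatorname{supp}b'\subseteq A}\|b'-\beta\|_G\le\alpha\|b-\beta\|_G+\sqrt\kappa\,\|b_{J\setminus A}\|+\|z\|.
$$

*Proof.* Put $h=\beta-b$ and $e=h\mathbf 1_{S\cap A}$. Off $S$ we have $h_jg_j\le0$. On $S\setminus A$ we have $|h_j|\ge l/2$, so $h_jg_j\le h_j^2/(2\kappa)$. Therefore
$$
\|h\|_G^2=h^Tg-h^Tz\le e^TGh+\tfrac12\|h\|_G^2+\sqrt\kappa\|h\|_G\|z\|.
$$
Also $\|e\|_G\le\kappa\|h\|_G$. With $a=1/(2\kappa^2)$, expanding the square gives $\|h-ae\|_G\le\alpha\|h\|_G+\|z\|$. Now take $b'=b\mathbf 1_A+ae$. ∎

### Appendix 1.2

This part concerns one step of Algorithm 1. Let $M\ge1+\|\beta_0\|$ and $\tau_+=\max(1,5/\sigma_0^2)$, and assume
$$
|S|\le\bar s/2,\quad v_1\ge1,\quad \omega:=\tau_+v_0\|X\|^2\le\tfrac14,\quad L\ge8\ell,\quad e^{-L}\le v_0. \tag{5}
$$
Call an input $(\tau,w)$ *regular* if $\tau\in[\tau_-/M^2,\tau_+]$ and $J=S\cup\{j:w_j>1/2\}$ has at most $\bar s$ elements. Here $\tau_-\le1$ is a small constant. The initial input is regular.

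We repeatedly use that $u_j\le2v_0$ when $w_j\le1/2$, and that the residual $r=y-X\mu$ satisfies
$$
\mu_j=\tau u_jX_j^Tr,\qquad \|r\|\le\|y\|\le CM\sqrt n. \tag{6}
$$

**Lemma 3.** Let the input be regular, and let $D'$ be $D$ with its entries on $S$ set to zero. Then
$$
\tau X^TX+D'\succeq\frac{n\tau}{2\kappa}I,\quad \Sigma_{jj}\le \frac{CM^2}n,\quad \|\mu\|\le CM,\quad \operatorname{tr}(X^TX\Sigma)\le\frac{|J|}\tau+Cnpv_0 .
$$
The updated $\tau$ again lies in $[\tau_-/M^2,\tau_+]$.

*Proof.* We have $\|Xh\|^2\ge\frac12\|X_Jh_J\|^2-\|X\|^2\|h_{J^c}\|^2$. Off $J$, $d_j\ge1/(2v_0)\ge2\tau\|X\|^2$. Since $\|X\|^2\ge n/\kappa$, the first bound follows, and it implies the second. The third follows from the first and $\mu^T(\tau X^TX+D)\mu\le\tau\|y\|^2$.

For the trace, use $\tau\operatorname{tr}(X^TX\Sigma)=\sum_j(1-d_j\Sigma_{jj})$ and $\Sigma_{jj}\ge(d_j+\tau\|X_j\|^2)^{-1}$. Each summand is then at most $\min(1,\tau u_j\|X_j\|^2)$.

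These bounds show that the new $1/\tau$ is at most $CM^2+1/(2\tau)\le M^2/\tau_-$. By (6), $\|y-X_J\mu_J\|\le(1+2\omega)\|r\|$. Lemma 1(c) then shows that the new $1/\tau$ is at least $\sigma_0^2/5$. ∎

As in the theory of concave penalties [14], we compare the iterates with an oracle. Let $D^\circ$ be diagonal with entries $0$ on $S$ and $1/v_0$ off $S$, and let $\mu^\circ=(\tau X^TX+D^\circ)^{-1}\tau X^Ty$.

**Lemma 4.** There are variables $Z_j\le C$, with $\mathbb E(Z_j^2\mid X)\le C/n$, such that for all $\tau\in(0,\tau_+]$,
$$
|\mu_j^\circ-\beta_{0,j}|\le Z_j\quad(j\in S),\qquad |\mu^\circ_j|\le\tau nv_0Z_j\quad(j\notin S).
$$
If $|S|$ is bounded and $\omega\to0$, then $\max_jZ_j=o(1)$. If the errors are sub-Gaussian, then $\max_jZ_j\le\xi$ with probability tending to one. For every regular input,
$$
\|\mu-\mu^\circ\|\le2\kappa\Big(\sum_{j\notin S}w_j^2Z_j^2\Big)^{1/2}+\frac{2\kappa}{n\tau}\|(D\mu)_S\|. \tag{7}
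$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the columns of $X_S$. Put $W=X_{S^c}X_{S^c}^T$ and $a=\tau v_0$. The normal equations give
$$
r^\circ:=y-X\mu^\circ=(I+a\Pi W\Pi)^{-1}\Pi\varepsilon,
$$
$$
\mu^\circ_{S^c}=aX_{S^c}^Tr^\circ,\qquad \mu^\circ_S-\beta_{0,S}=(X_S^TX_S)^{-1}X_S^T(\varepsilon-aWr^\circ).
$$
Expand the inverse in $r^\circ$. Each of $X_j^Tr^\circ/n$ for $j\notin S$, and $\mu_j^\circ-\beta_{0,j}$ for $j\in S$, takes the form $\sum_{k\ge0}(\tau/\tau_+)^kc_{jk}^T\varepsilon$. The vectors $c_{jk}$ depend on neither $\varepsilon$ nor $\tau$, and $\|c_{jk}\|\le\omega^k\sqrt{\kappa/n}$.

Set $Z_j=\sum_k|c_{jk}^T\varepsilon|$. Then $Z_j\le C$ on our event. The triangle inequality bounds its conditional $L^2$ norm by $C/\sqrt n$. The same holds for its conditional $\psi_2$ norm when the errors are sub-Gaussian, and a union bound then gives $\max_jZ_j\le\xi$. If $|S|$ is bounded, Lemma 1(a) gives $Z_j\le C(\xi+\omega)$.

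Finally, subtracting the two normal equations gives
$$
(\tau X^TX+D')(\mu-\mu^\circ)=(D^\circ-D')\mu^\circ-(D-D')\mu .
$$
Off $S$, the entries of $D^\circ-D'$ are $w_j\Delta\le w_j/v_0$. Lemma 3 now yields (7). ∎

Put $\theta=(2L/\Delta)^{1/2}$, so that $\eta_j=L(m_j/\theta^2-1)$. Assume from now on, for a large enough $C$, that
$$
C\Big(\frac M{\sqrt n}+\frac{M^3}n\Big)\le\theta\le\frac{l_0}4,\qquad \max_{j\in S}Z_j\le\frac{l_0}4,\qquad \tau_+nv_0\max_{j\notin S}Z_j\le\frac\theta4 . \tag{8}
$$
For a regular input we then have $\Sigma_{jj}\le\theta^2/4$, so
$$
|\mu_j|\le\theta/2\ \Rightarrow\ \eta_j\le-L/2,\qquad |\mu_j|\ge2\theta\ \Rightarrow\ \eta_j\ge\frac{3L\mu_j^2}{4\theta^2}\ge3L. \tag{9}
$$
Note also that $1-w_j\le e^{-L}$ implies $d_j\le2$.

**Lemma 5.** Suppose a step with regular input has $\|\mu-\mu^\circ\|\le\theta/4$. Then its output and all later outputs are $L$-correct, and all later steps have $\|\mu-\mu^\circ\|\le CM^3/n$.

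*Proof.* By Lemma 4 and (8), $|\mu_j|\le\theta/2$ off $S$ and $|\mu_j|\ge2\theta$ on $S$. So the output is $L$-correct by (9), and regular by Lemma 3. At the next step, (7) gives
$$
\|\mu-\mu^\circ\|\le C\sqrt p\,e^{-L/2}+CM^3/n\le C'M^3/n\le\theta/4 .
$$
Induction finishes the proof. ∎

## Appendix 2

### Appendix 2.1

**Proof of Theorem 1.** Here $|S|$ and $M=1+\kappa$ are bounded, $\omega\to0$ and $\theta\sim Tnv_0$. Thus $\theta\to0$ and $\sqrt n\,\theta\to\infty$. Conditions (5) and (8) hold for large $n$.

*Step 1: only boundedly many variables can be reached.* For a fixed $\zeta>0$, define deterministic sets by
$$
R_0=S,\qquad R_{t+1}=R_t\cup\{j:\|\Gamma_{j,R_t}\|>\zeta\}.
$$
Since $\sum_j\|\Gamma_{j,R}\|^2\le\kappa^2|R|$, we have $|R_t|\le|S|(1+\kappa^2/\zeta^2)^t$. We claim that $\hat S^{(t)}\subseteq R_t$ for each fixed $t$ and large $n$. This holds at $t=0$.

Assume it holds up to time $t$, so that the inputs so far are regular. Put $R=R_t$, $\mu=\mu^{(t+1)}$ and $g=X^T(y-X\mu)/n$. By (6), $\|X_{R^c}\mu_{R^c}\|\le2\omega\|y\|=o(\sqrt n)$. Hence, uniformly in $j$,
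$$
g_j=G_{j,R}(\beta_0-\mu)_R+o(1)=\Gamma_{j,R}(\beta_0-\mu)_R+o(1). \tag{10}
$$
Choose $\zeta$ to be a small multiple of $T$. For $j\notin R_{t+1}$ we then get $|\mu_j|\le2\tau_+nv_0(C\zeta+o(1))\le\theta/2$. By (9), $w_j^{(t+1)}\le e^{-L/2}$ off $R_{t+1}$, which proves the claim.

*Step 2: all true variables enter.* Let
$$
A_t=\{j:d_j^{(t)}\le2\}\subseteq\hat S^{(t)},\qquad P_t=\min_{\operatorname{supp}b\subseteq A_t}\|b-\beta_0\|_G .
$$
By (10), $g_R=G_{RR}(\beta_0-\mu)_R+z$ with $\|z\|=o(1)$. By (6), $g_j=\lambda_j\mu_j$, where $\lambda_j=d_j^{(t)}/(n\tau^{(t)})$. So $\mu_R$ minimizes
$$
\|b-\beta_0\|_G^2-2z^Tb+\sum_{j\in R}\lambda_jb_j^2
$$
over $b\in\mathbb R^R$. Compare it with the vector attaining $P_t$. Since $\lambda_j=O(1/n)$ on $A_t$, we get $\|\mu_R-\beta_0\|_G\le P_t+o(1)$.

If $j\notin A_{t+1}$, then $|\mu_j|\le2\theta=o(1)$ by (9). Consequently $|g_j|\le2\theta/(nv_0\tau^{(t)})\le CT\le l_0/(4\kappa)$. Lemma 2 with $J=R$ and $A=A_{t+1}\cap R$ gives
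$$
P_{t+1}\le\alpha P_t+o(1).
$$
We have $P_0\le C$, and $P_t\ge l_0/\sqrt\kappa$ whenever $S\not\subseteq A_t$. So there is a fixed $t_1\ge1$ with $S\subseteq A_{t_1}$ for large $n$.

*Step 3: all false variables leave.* At step $t_1+1$, inequality (7) gives
$$
\|\mu-\mu^\circ\|\le C\Big(\sum_{j\in R_{t_1}}Z_j^2+pe^{-L}\Big)^{1/2}+\frac Cn=O_p(n^{-1/2}),
$$
because $R_{t_1}$ is deterministic and of bounded size. This is $o_p(\theta)$, so Lemma 5 proves the selection statement with $t_0=t_1+2$.

Uniformly in $t\ge t_0$, Lemmas 4 and 5 give $\|\mu^{(t)}-\beta_0\|=O_p(n^{-1/2}+v_0\sqrt{np})=o_p(1)$. Together with $\|X_{S^c}\mu_{S^c}\|\le2\omega\|y\|$, this shows that $\|y-X\mu^{(t)}\|^2/n\to\sigma_0^2$ uniformly. The trace term is $o(n)$ by Lemma 3, so $1/\tau^{(t)}\to\sigma_0^2$ uniformly as well. ∎

### Appendix 2.2

**Proof of Theorem 2.** Constants $C$ in this proof may depend on $c_*$. Let $\mathcal N=\{4,\dots,p\}$, $p'=p-3$, $W=X_{\mathcal N}X_{\mathcal N}^T$ and $\mathcal V=\operatorname{span}(X_1,X_2,X_3,\varepsilon)$. With probability tending to one, the normalized Gram matrix of $X_1,X_2,X_3,\varepsilon$ is within $o(1)$ of its mean, and
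$$
\|W-p'I\|\le C\sqrt{np},\qquad \max_j\|X_j\|^2\le2n,\qquad \max_{J\subseteq\mathcal N,\,|J|\le n}\|X_J\|^2\le Cn\ln p, \tag{11}
$$
$$
|X_j^Te|+p^{-1}|X_j^T(W-p'I)e|\le C\sqrt{\ln p}\,\|e\|\qquad(j\in\mathcal N,\ e\in\mathcal V). \tag{12}
$$
The bounds (11) follow from (4). For (12), take an orthonormal basis of $\mathcal V$ and separate the term $X_jX_j^T$ from $W$. Then apply a Gaussian tail bound to $X_j$, which is independent of $\mathcal V$ and of $W-X_jX_j^T$.

Sorting the $|\delta_j|$ and cutting them into blocks of length $n$, we obtain from (11) that, for every vector $\delta$,
$$
\Big\|\sum_{j\in\mathcal N}\delta_jX_jX_j^T\Big\|\le C\ln p\,\big(n\|\delta\|_\infty+\|\delta\|_1\big). \tag{13}
$$
The rest of the proof is deterministic. All $o(1)$ terms are uniform in $t,v_0,v_1,\rho$.

For a given input, let $K=\tau^{-1}I+\sum_ju_jX_jX_j^T$, $f_j=X_j^TK^{-1}y$ and $a_j=X_j^TK^{-1}X_j$. The Woodbury identity gives
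$$
\mu_j=u_jf_j,\qquad m_j=u_j+u_j^2(f_j^2-a_j),\qquad y-X\mu=\tau^{-1}K^{-1}y,
$$
$$
1/\Sigma_{jj}=1/u_j+X_j^T(K-u_jX_jX_j^T)^{-1}X_j. \tag{14}
$$
Put $\vartheta=2L/\Delta\in\mathbb R$. The new value of $u_j$ is $\Phi(m_j)$, where
$$
\Phi(m)=\big[v_0^{-1}-\Delta\operatorname{expit}(\Delta(m-\vartheta)/2)\big]^{-1}
$$
is increasing. Every $u_j$ starts at $u_*=\Phi(\vartheta)\in(v_0,2v_0)$, and $j\in\hat S^{(t)}$ exactly when $u_j^{(t)}>u_*$.

Suppose first that $\vartheta\le0.95u_*$. By (11), $K-u_jX_jX_j^T\succeq\frac12pv_0I$. By (14), $u_j\ge u_*$ then implies $m_j\ge u_*/(1+8n/p)>\vartheta$. So every variable is selected at every step.

From now on let $\vartheta>0.95u_*$. Write $\eta=\Delta(m-\vartheta)/2$ and $w=\operatorname{expit}\eta$. Since $\Phi\Delta\le1/(1-w)$, we have $\Phi'=\frac12\Phi^2\Delta^2w(1-w)\le e^\eta/2$. Since also $\Delta u_*\le2$,
$$
\Phi'(m)\le\tfrac23\quad\text{and}\quad \Phi(m)\le\tfrac76u_*\qquad\text{for }m\le1.2u_*. \tag{15}
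$$

*Step 1: the variables in $\mathcal N$ act as isotropic noise.* Define $\bar u_0=u_*$ and $\bar u_{t+1}=\Phi(\bar u_t)$, so that $\bar u_t\in[v_0,\frac76u_*]$. We prove by induction that, for an absolute constant $C_0$,
$$
\max_{j\in\mathcal N}u_j^{(t)}\le\tfrac76u_*,\qquad \sum_{j\in\mathcal N}|u_j^{(t)}-\bar u_t|\le2C_0nv_0,\qquad \frac1{\tau^{(t)}}\ge\frac12\ \text{ if }pv_0\le\frac1{20}. \tag{16}
$$
This holds at $t=0$. Assume it at time $t$. Then
$$
k:=1/\tau^{(t)}+p'\bar u_t\ \ge\ k_0:=\max(p'v_0,1/21).
$$
Let $K_0$ be $K$ without the terms $j=1,2,3$. By (13), $K_0=kI+\bar u_t(W-p'I)+O(nv_0\ln p)$. Therefore, in spectral norm,
$$
kK_0^{-1}=I-\frac{\bar u_t}k(W-p'I)+O\Big(\frac{n\ln p}p\Big)=I+o(1). \tag{17}
$$
Put $\tilde y=y-\sum_{j\le3}X_j\mu_j\in\mathcal V$, so that $K^{-1}y=K_0^{-1}\tilde y$. From $K\succeq K_0$ and (17) we get $\|\tilde y\|\le(1+o(1))\|y\|\le2\sqrt n$. The Gram matrix bound gives $\|\tilde y\|^2\ge(1-o(1))n$.

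For $j\in\mathcal N$, (12) and (17) give
$$
k|f_j|\le C\sqrt n\big(\sqrt{\ln p}+n^{3/2}p^{-1}\ln p\big)\le C\sqrt n\ln p,\qquad ka_j\le3n .
$$
Hence $v_0(f_j^2+a_j)\le Cn(\ln p)^2/p=o(1)$, and so $m_j\le1.2u_*$. By (15), the first part of (16) persists.

Next, $\sum_{\mathcal N}f_j^2\le\|W\|\|K_0^{-1}\tilde y\|^2\le5pn/k^2$. Since $k\ge k_0$,
$$
\sum_{j\in\mathcal N}|m_j-u_j|\le(7v_0/3)^2\big(5pn/k^2+3pn/k\big)\le C_0nv_0,
$$
and this inequality defines $C_0$. By (15), the new sum in (16) is at most $\frac23(2C_0+C_0)nv_0=2C_0nv_0$.

Finally, if $pv_0\le1/20$, then $k\le1/\tau^{(t)}+7/60$, so $1/(\tau^{(t)}k)\ge0.8$. Thus $1/\tau^{(t+1)}\ge\|y-X\mu\|^2/(n+1)\ge0.64-o(1)$. This proves (16), and with it (17), at all times.

*Step 2: variable 3 stays ahead of the true variables.* Let $U=\delta_1k_0/n$ for a small absolute constant $\delta_1$. Then $U/v_0\to\infty$. Suppose $u_1,u_2,u_3\le U$. For $j\le3$, (17) gives $kf_j/n=X_j^T\tilde y/n+o(1)$, and we have $|\mu_j|\le\delta_1|kf_j/n|$. Also $K/k=I+O(\delta_1)+o(1)$. With absolute implied constants, it follows that
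$$
\tfrac kn(f_1,f_2,f_3)=\beta_*\big[(1,1,1.2)+O(\delta_1)\big]+o(1),\qquad \tfrac kn(a_1,a_2,a_3)=(1,1,0.81)+O(\delta_1)+o(1).
$$
For small $\delta_1$ and large $n$, we thus have $f_3^2-a_3\ge f_j^2-a_j$ for $j=1,2$, and $|f_3|\le2\beta_*n/k$. The map $u\mapsto u+u^2(f_3^2-a_3)$ is increasing on $[0,U]$. So the step preserves the inequality $u_3\ge\max(u_1,u_2)$.

Let $t_1\le\infty$ be the first time at which $u_3^{(t)}>U$. For all $t\le t_1$, selecting variable 1 forces selecting variable 3. Hence $\hat S^{(t)}\ne S$ for these $t$.

*Step 3: variable 3 cannot leave the slab.* Suppose $t_1<\infty$. Then $v_1>U$ and $\Delta\ge0.8/v_0$. At the first step that selects variable 3, the input has $u_1,u_2\le u_3\le2v_0$. By Step 2,
$$
\vartheta<m_3\le2v_0+16\beta_*^2n^2/p'^2 .
$$
We have $n^2/p'^2\le2/(c_*^2n)\le42U/(\delta_1c_*^2)$. Choose $\beta_*^2=\min(1,10^{-4}\delta_1c_*^2)$. Then $\vartheta\le U/8$ for large $n$.

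Consider any input on the trajectory with $u_3\ge U/2$. By (14) and (17),
$$
m_3\ge\Sigma_{33}\ge(2/U+n/k_0)^{-1}\ge U/3 .
$$
Thus $\eta_3\ge U/(12v_0)$, and the new $1/u_3$ is at most $1/v_1+v_0^{-1}e^{-U/(12v_0)}\le2/U$. By induction, $u_3^{(t)}\ge U/2>u_*$ for all $t\ge t_1$. So variable 3 stays selected forever. ∎

### Appendix 2.3

**Proof of Theorem 3.** Choose $c_1$ so that $\omega\le1/4$ and $\tau_+nv_0\le1$. From (3) and $l_0\le M$ we get $|S|\le n/(C_1\ell)$, $M^2\le\sqrt n$ and $L\le n$. For every $\tau\ge\tau_-/M^2$, (3) also gives
$$
\theta\ge c\sqrt{C_1}\,M\xi,\qquad \theta/(nv_0\tau)\le Cl_0/C_2. \tag{18}
$$
We work on the event $\max_jZ_j\le\xi$. Conditions (5) and (8) hold when $C_1,C_2$ are large.

*Step 1: all inputs are regular.* Let $H$ be the binary entropy. Up to a constant, the negative evidence lower bound is
$$
\mathcal F=\frac\tau2\big[1+\|y-X\mu\|^2+\operatorname{tr}(X^TX\Sigma)\big]-\frac{n+1}2\ln\tau-\frac12\ln\det\frac\Sigma{v_0}+\sum_j\Big[\frac{d_jm_j-1}2+Lw_j-H(w_j)\Big].
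$$
The three lines of Algorithm 1 minimize $\mathcal F$ over $(\mu,\Sigma)$, $\tau$ and $w$, respectively. So its value $\mathcal F_t$ after step $t$ is nonincreasing.

In the first step, $\frac12v_0I\preceq\Sigma\preceq2v_0I$ and $\|\mu\|^2\le2v_0\|y\|^2$. Replacing $w^{(1)}$ by $0$ can only increase $\mathcal F$. Therefore $\mathcal F_1\le C(nM^2+p)$.

Suppose the input to step $t$ is regular. By Lemma 3, $\tau=\tau^{(t)}$ lies in the regular interval. Minimizing over $(\mu,\Sigma)$ at $w=w^{(t)}$ gives
$$
\mathcal F_t\ge-C(n+p)+\tfrac12\ln\det\big(v_0(\tau X^TX+D)\big)+L\sum_jw_j .
$$
Take $J\subseteq\hat S^{(t)}$ with $|J|\le\bar s$. The Schur complement formula gives
$$
\det(\tau X^TX+D)\ge(\tau n/\kappa)^{|J|}\prod_{j\notin J}d_j .
$$
By concavity and $\rho\le1/2$, we have $\ln(v_0d_j)\ge-w_j\ln(v_1/v_0)\ge-2Lw_j$. Also $\ln(v_0\tau n/\kappa)\ge-L/2$ for large $n$. Hence
$$
\mathcal F_t\ge-C(n+p)+|J|L/4 .
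$$
It follows that $|J|\le C(nM^2+p)/L\le\bar s/2$ for large $C_1$, and thus $|\hat S^{(t)}|\le\bar s/2$. By induction every input is regular, and $\mathcal F_t\ge-C(n+p)$ for all $t$.

*Step 2: a step with small progress is correct.* The update from $w$ to $w'$ lowers $\mathcal F$ by $\sum_j\mathrm{KL}(w_j\|w_j')$, the sum of the Bernoulli divergences. By Step 1, this sum is at most $L$ at some step $t\le C(nM^2+p)/L$. Fix such a step.

For $a\ge0$ we have $\mathrm{KL}(w\|w')\ge aw-\ln(1-w'+w'e^a)\ge aw-w'e^a$. Apply this inequality, and its version for $1-w$, with $a=|\eta_j|/2$. This gives
$$
\sum_{\eta_j\le-L/2}w_j|\eta_j|+\sum_{\eta_j\ge L/2}(1-w_j)\eta_j\le2\big(L+pe^{-L/4}\big)\le3L. \tag{19}
$$
Let $h=\mu-\mu^\circ$, $E_1=\{j\notin S:|\mu_j|>\theta/2\}$ and $E_2=\{j\in S:|\mu_j|<l_0/2\}$. By (8),
$$
\theta\sqrt{|E_1|}\le4\|h\|,\qquad l_0\sqrt{|E_2|}\le4\|h\|. \tag{20}
$$
By (9) and (19),
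$$
\sum_{j\notin S\cup E_1}w_j\le6,\qquad \sum_{|\mu_j|\ge2\theta}(1-w_j)\mu_j^2\le4\theta^2 .
$$
The second bound implies $(1-w_j)|\mu_j|\le2\theta$ for every $j$, and $\sum_{j\in S\setminus E_2}(1-w_j)|\mu_j|\le8\theta^2/l_0$. Since $d_j\le1+(1-w_j)/v_0$,
$$
\|(D\mu)_S\|\le CM+v_0^{-1}\big(2\theta\sqrt{|E_2|}+8\theta^2/l_0\big).
$$
Insert these bounds in (7), and use (18) and (20):
$$
\|h\|\le C\big(C_1^{-1/2}+C_2^{-1}\big)\big(\|h\|+\theta\big)+CM^3/n .
$$
Here $M^3/n\le M/\sqrt n=o(\theta)$. So $\|h\|\le\theta/4$ for large $C_1,C_2$, and Lemma 5 applies. At all later steps, $\|\mu-\beta_0\|_\infty\le\xi+CM^3/n\le CM\sqrt{\ell/n}$. ∎

## Appendix 3

**Proof of Theorem 4.** Put $T=\sqrt{L'/n}$. The ratios $\xi/T$ and $T/l_0$ can be made as small as needed through $C_1$ and $C_2$. We fix $\delta_0$ in Step 3, before $C_1$ and $C_2$. The unnumbered constants depend on none of these three.

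Let $\hat\beta$ be the least squares estimator on $S$, and let $z=X^T(y-X\hat\beta)/n$. We have $|S|\le\kappa^2/l_0^2\le\bar s/4$ and $z_S=0$. Sub-Gaussian bounds conditional on $X$ give $\|z\|_\infty\le\xi$ and $\|\hat\beta-\beta_0\|_\infty\le\xi$ with probability tending to one. Hence $|\hat\beta_j|\ge l_0/2$ on $S$, and $\|\hat\beta\|\le2\kappa$.

Define $B_0=\emptyset$ and $B_t=\{j\notin S:\eta_j^{(t)}>-L'/2\}$ for $t\ge1$. Suppose $|B_t|\le\bar s/4$, and put $J=S\cup B_t$ and $d_j=d_j^{(t)}$. Let $b$ minimize $\|y-Xb\|^2+\sum_jd_jb_j^2$ over vectors supported in $J$. Set
$$
h=\hat\beta-b,\qquad g=X^T(y-Xb)/n=Gh+z .
$$
Then $\|b\|\le C$, and $b_jg_j\ge0$ for all $j$.

*Step 1: the update is a thresholding rule.* Fix $j$. Let $\phi(x)$ be the minimum of $\|y-Xb'\|^2+\sum_{k\ne j}d_kb_k'^2$ over $b'$ supported in $J\cup\{j\}$ with $b_j'=x$. By Lemma 1,
$$
\phi(x)=\phi(x_*)+a(x-x_*)^2,\qquad n/\kappa\le a\le\kappa n,\qquad cn\le\phi(x_*)\le\phi(0)\le Cn .
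$$
Since $\phi'(b_j)=-2ng_j$, we have $x_*=b_j+ng_j/a$. Thus $|x_*|\asymp|b_j|+|g_j|$, and $|x_*|\le C$.

By the Woodbury identity, $N_{jk}-1=y^T\big(I+X(D^{(jk)})^{-1}X^T\big)^{-1}y$. Removing any set of columns whose variances $u_l$ are at most $2v_0$ changes this by at most $2v_0\|X\|^2\|y\|^2\le C$. As $v_1\ge1$, it follows that $N_{j0}=\phi(0)+O(1)$ and $N_{j1}=\phi(x_*)+O(1)$. Therefore
$$
\eta_j^{(t+1)}=\frac{n+1}2\ln\Big(1+\frac{ax_*^2}{\phi(x_*)}\Big)-L'+O(1).
$$
So there are constants $c_3,C_3$ such that
$$
|b_j|+|g_j|\le c_3T\ \Rightarrow\ \eta_j^{(t+1)}\le-L'/2,\qquad |b_j|+|g_j|\ge C_3T\ \Rightarrow\ \eta_j^{(t+1)}\ge L'. \tag{21}
$$
In the second case $d_j^{(t+1)}\le2$.

*Step 2: few false variables enter.* Let $E\subseteq B_{t+1}$ with $|E|\le\bar s/2$. By (21) and $\xi\le c_3T/2$,
$$
\tfrac12c_3T\sqrt{|E|}\le\|h\|+\|(Gh)_E\|\le(1+\kappa)\|h\|\le C .
$$
For large $C_1$ this forces $|E|\le\bar s/4$. By induction, $|B_t|\le\bar s/4$ for all $t$, and
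$$
\sqrt{|B_{t+1}|}\le C\|h\|/T. \tag{22}
$$

*Step 3: simultaneous deletions cost little.* Put
$$
A_t=\{j:d_j^{(t)}\le2\}\subseteq J,\qquad P_t=\min_{\operatorname{supp}b'\subseteq A_t}\|b'-\hat\beta\|_G,\qquad e_t=\xi\big(\sqrt{|B_t|}+1\big).
$$
Let $\lambda_j=0$ on $A_t$ and $\lambda_j=d_j/n$ on $J\setminus A_t$. Let $b^0$ minimize $\|b'-\hat\beta\|_G^2+\sum_j\lambda_jb_j'^2$ on $\mathbb R^J$, and put $h^0=\hat\beta-b^0$. Comparing with the vector attaining $P_t$, and subtracting the normal equations for $b$ and $b^0$, we get
$$
\|h^0\|_G\le P_t,\qquad \|h-h^0\|\le\kappa(\|z_J\|+C/n)\le Ce_t. \tag{23}
$$

We localize $h^0$ by polynomial approximation of an inverse, an idea of Demko, Moss and Smith [15]. Let $\Lambda=\operatorname{diag}\big((1+\lambda_j/\kappa)^{-1}\big)$ and $x=(I-\Lambda)\hat\beta$. The normal equations for $b^0$ read
$$
h^0=x+\Lambda(I-G_{JJ}/\kappa)h^0 .
$$
The vector $x$ is supported on $S\setminus A_t$, and $|x_j|\le|\hat\beta_j|$. Since $\|\hat\beta_{S\setminus A_t}\|\le\sqrt\kappa P_t$, we have $\|x\|\le\sqrt\kappa P_t$ and $\|x\|_1\le2\kappa P_t^2/l_0$. For an integer $k_1$, define
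$$
\tilde h=\sum_{k=0}^{k_1-1}\big[\Lambda(I-\Gamma_{JJ}/\kappa)\big]^kx .
$$
Both $\Lambda(I-G_{JJ}/\kappa)$ and $\Lambda(I-\Gamma_{JJ}/\kappa)$ have spectral norm at most $1-\kappa^{-2}$. By the row sum condition, the latter has $\ell_1$ operator norm at most $2$. Hence
$$
\|\tilde h\|_1\le2^{k_1}\|x\|_1,\qquad \|h^0-\tilde h\|\le C\big(\delta_0+(1-\kappa^{-2})^{k_1}\big)P_t .
$$

For $j\in J\setminus A_{t+1}$, (21) gives $|b_j|,|g_j|\le C_3T\le l_0/(8\kappa)$. For these $j$ we also have $|b_j|\le|h_j|$, whether or not $j\in S$. Thus $|b_j|\le\min(|\tilde h_j|,C_3T)+|h_j-\tilde h_j|$, and
$$
\|b_{J\setminus A_{t+1}}\|\le\big(C_3T\|\tilde h\|_1\big)^{1/2}+\|h-\tilde h\|\le C\Big(\sqrt{2^{k_1}T/l_0}+\delta_0+(1-\kappa^{-2})^{k_1}\Big)P_t+Ce_t .
$$
Choose $k_1$ large, $\delta_0$ small and then $C_2$ large, so that the coefficient of $P_t$ is at most $(1-\alpha)/(2\sqrt\kappa)$.

*Step 4: contraction.* Apply Lemma 2 with $\beta=\hat\beta$, $l=l_0/2$ and $A=A_{t+1}\cap J$. Together with (22) and (23), it gives a constant $C_4\ge1$ such that
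$$
P_{t+1}\le\tfrac{1+\alpha}2P_t+C_4e_t,\qquad e_{t+1}\le\xi+C\tfrac\xi T(P_t+e_t).
$$
For large $C_1$, the quantity $V_t=P_t+2C_4e_t$ therefore satisfies
$$
V_{t+1}\le\tfrac{3+\alpha}4V_t+2C_4\xi,\qquad V_0\le C .
$$
So $V_t\le C\xi$ for all $t\ge C\ln n$, and then $\|h\|\le C\xi$ by (23). Inequality (22) gives $B_{t+1}=\emptyset$. For $j\in S$ we have $|b_j|\ge l_0/2-C\xi\ge C_3T$, so $\eta_j^{(t+1)}\ge L'$ by (21). Thus $w^{(t+1)}$ is $L'$-correct. ∎

## References

[1] E. I. George and R. E. McCulloch. Variable selection via Gibbs sampling. *J. Amer. Statist. Assoc.* 88 (1993), 881–889.

[2] V. Ročková and E. I. George. EMVS: The EM approach to Bayesian variable selection. *J. Amer. Statist. Assoc.* 109 (2014), 828–846.

[3] K. Ray and B. Szabó. Variational Bayes for high-dimensional linear regression with sparse priors. *J. Amer. Statist. Assoc.* 117 (2022), 1270–1281.

[4] Q. Huang, H. Zhang and H. Zhang. A structured variational Bayes method for sparse linear regression: theory and computation. arXiv:2612.04907 (2026).

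[5] D. Pati. Stability of sequential and parallel coordinate ascent variational inference. arXiv:2603.20929 (2026).

[6] J. T. Ormerod, C. You and S. Müller. A variational Bayes approach to variable selection. *Electron. J. Statist.* 11 (2017), 3549–3594.

[7] C. You, J. T. Ormerod, X. Li, C. H. Pang and X.-H. Zhou. An approximated collapsed variational Bayes approach to variable selection in linear regression. *J. Comput. Graph. Statist.* (2023).

[8] G. Lin. A variational inference method for Bayesian variable selection. arXiv:2211.11383 (2022).

[9] J. Wang, F. Liang and Y. Ji. An ensemble EM algorithm for Bayesian variable selection. arXiv:1603.04360 (2016).

[10] X. Huang, J. Wang and F. Liang. A variational algorithm for Bayesian variable selection. arXiv:1602.07640 (2016).

[11] M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55 (2009), 5728–5741.

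[12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press (2012), 210–268.

[13] T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57 (2011), 4689–4708.

[14] C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* 27 (2012), 576–593.

[15] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43 (1984), 491–499.
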